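# Scalar-on-Function Relative Error Regression under Quasi-Association: A Short Proof of a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chikr Elmezouar et al. (2023) stated an almost complete convergence rate for the kernel estimator of the relative error regression (RE-regression) with a Hilbertian regressor. Their setting is quasi-associated data with exponentially decaying covariances, Hölder inverse conditional moments and an exponential moment for the inverse response. We obtain the same rate from an elementary recursion for tail probabilities, without any variance computation or imported exponential inequality. Their two conditions on pairs of observations become unnecessary. We require one regularity condition on the bandwidth, which their statement omits and their proof uses in a stronger form: the bandwidth is not too small and, if the kernel jumps, little mass lies very near the jump. Counterexamples show that the statement is false if either part is dropped. Under a uniform version of this condition, we also treat the nearest-neighbor estimator.

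**Keywords:** almost complete convergence (a.co.); relative error regression; kernel method; functional data; quasi-associated process; size biasing

**MSC:** 62R20; 62G08; 60E15

## 1. Introduction

This paper concerns the prediction of a positive response from a Hilbertian regressor when errors are measured relative to the response. Narula and Wellington [1] used relative errors in linear regression, and Jones et al. [2] studied kernel smoothers for the squared relative error. Demongeot et al. [3] treated functional regressors, while Mechab and Laksaci [4] treated associated observations. Our dependence structure is quasi-association, introduced by Bulinski and Suquet [5] and extended to Hilbert spaces by Douge [6]. Bouzebda et al. [7] applied it to functional single-index regression.

The closest work is that of Chikr Elmezouar et al. [8], whose Theorem 1 gives the almost complete rate of the functional kernel RE-regression under quasi-association. After a truncation, their proof estimates the variance by separating short and long lags. It then bounds covariances of products of every order in two ways and interpolates between the bounds. Finally, it applies the inequality of Kallabis and Neumann [9], which itself rests on cumulant estimates. Another route to exponential bounds under such dependence, through blocks and Laplace transforms, is developed by Arab and Oliveira [10].

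Our aim is to replace this machinery with one observation. The truncated summands are nonnegative and bounded, so deleting the neighbors of one summand moves the sum in a known direction by a known amount. A single use of the definition of quasi-association then shows that the tail probability is halved, up to a negligible error, at regularly spaced levels.

The ingredients have precedents. Deleting a neighborhood is a standard device of Stein's method; see Chen [11]. Our inequality (A1) is an approximate form of the bounded size-bias property, which Ghosh and Goldstein [12] used for concentration. The idea of turning that property into a tail recursion is due to Arratia and Baxendale [13]. Lipschitz approximation of indicators is customary under weak dependence [14], and the truncation and ratio steps follow [3,8].

The statement in [8] also needs a correction. Its proof tacitly uses a kernel without a jump and a bandwidth bounded below by a power of $n$. We replace these requirements with the weaker condition (H7), and we show that the published conditions alone do not imply consistency. The estimator and the rate are unchanged.

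Section 2 introduces the model. Section 3 states the conditions and proves the consistency results from two lemmas. Section 4 examines (H7), and Section 5 concludes. The lemmas are proved in Appendix A.

## 2. The RE-Regression Model and Its Estimators

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(e_p)_{p\ge1}$. Let $Z_i=(X_i,Y_i)$ be a strictly stationary sequence of copies of $(X,Y)\in\mathcal H\times(0,\infty)$. Put $R_\gamma(z)=\mathbb E[Y^{-\gamma}\mid X=z]$ for $\gamma=0,1,2$; these functions are taken to be positive and finite, with $R_0=1$. At a fixed point $x$, the conditional mean squared relative error is minimized by
$$R(x)=R_1(x)/R_2(x).$$
Given a kernel $K$, write
$$D_i=\|X_i-x\|,\qquad S_\gamma(h)=\sum_{i=1}^nY_i^{-\gamma}K(D_i/h).$$
The kernel estimator and the $k$-nearest-neighbor (kNN) estimator are
$$\widetilde R(x)=\frac{S_1(h_n)}{S_2(h_n)},\qquad \widehat R(x)=\frac{S_1(A_n)}{S_2(A_n)}.$$
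Here $h_n>0$ is deterministic, $A_n$ is the $k$th smallest of $D_1,\dots,D_n$, and $0/0=0$.

Put $Z_i^0=Y_i$ and $Z_i^p=\langle X_i,e_p\rangle$. Throughout, $(Z_i)$ is *quasi-associated*. This means that, for every $d$ and all disjoint finite sets $I,J$,
$$|\operatorname{Cov}(F,G)|\le \operatorname{Lip}(F)\operatorname{Lip}(G)\sum_{i\in I}\sum_{j\in J}\sum_{p,q=0}^{d}|\operatorname{Cov}(Z_i^p,Z_j^q)|.\tag{1}$$
Here $F$ and $G$ are any bounded functions of $(Z_i^p)_{i\in I,\,p\le d}$ and $(Z_j^q)_{j\in J,\,q\le d}$, respectively, that are Lipschitz for the $\ell^1$ distance.

Inequality (1) extends, with $d=\infty$, to bounded functions that are Lipschitz for the distance $\sum_i(\|z_i-z_i'\|+|y_i-y_i'|)$. Indeed, project onto the span of $e_1,\dots,e_d$, where the norm is at most the $\ell^1$ norm, and let $d\to\infty$ by dominated convergence.

## 3. The Consistency of the Estimators

The letters $c,C$ denote positive constants that may change from line to line. We write $U_n=O(u_n)+O_{a.co.}(v_n)$ when $\sum_n\mathbb P(|U_n|>C(u_n+v_n))<\infty$ for some $C$. Set
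$$\phi_x(h)=\mathbb P(D_1<h),\qquad \psi(h)=\mathbb E K(D_1/h),$$
$$\lambda_m=\sup_i\sum_{j:\,|j-i|\ge m}\ \sum_{p,q\ge0}|\operatorname{Cov}(Z_i^p,Z_j^q)|.$$
Fix any $0<\theta<\xi<1$, and put
$$r_n=\sqrt{\frac{\log n}{n^{1-\xi}\phi_x(h_n)}},\qquad \delta_n=e^{-n^\theta},\qquad \omega_n(h)=\mathbb P(|D_1-h|<\delta_n).$$
We use the following conditions.

- **(H1)** $\phi_x(h)>0$ for $h>0$, and $\phi_x(h)\to0$ as $h\to0$.
- **(H2)** For $\gamma=1,2$ and all $z$ near $x$, $|R_\gamma(z)-R_\gamma(x)|\le C\|z-x\|^{k_\gamma}$, with $k_\gamma>0$. We put $k_0=\min(k_1,k_2)$.
- **(H3)** $\lambda_m\le Ce^{-am}$ for some $a>0$.
- **(H4)** $K$ is nonnegative, Lipschitz on $[0,1)$ and zero on $[1,\infty)$. Moreover, $\psi(h_n)\ge c\,\phi_x(h_n)$. We denote the jump of $K$ at $1$ by $\kappa=K(1^-)$.
- **(H5)** $\mathbb E e^{1/Y}<\infty$.
- **(H6)** $\phi_x(h_n)\to0$ and $r_n\to0$.
- **(H7)** For large $n$, $h_n\ge\delta_n$ and $\kappa\,\omega_n(h_n)\le Cr_n\phi_x(h_n)$.

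**Comments on the conditions.** Conditions (H1)–(H5) follow from (D1)–(D5) of [8], respectively, and (H6) follows from (D7). We use neither the joint small-ball condition (D6) nor the conditional cross-moment bound in (D5).

Condition (D4) of [8] asks for a Lipschitz kernel that is bounded away from zero on its support $(0,1)$. Such a kernel cannot be Lipschitz across $1$, so (D4) has two possible readings. Either $K$ jumps at $1$, or $K$ is continuous there and the lower bound is replaced by its consequence $\psi\ge c\,\phi_x$. Condition (H4) covers both. The value $K(0)$ is immaterial by (H1).

Condition (H7) is the correction, and the argument of [8] needs more. Its bound on $\operatorname{Lip}(\chi)$ requires $\kappa=0$. Its interpolation between (A9) and (A10) discards a factor $h_n^{-1/(a+1)}$, and absorbing that factor in a power of $\phi_x(h_n)$ requires $h_n\ge n^{-C}$. These two requirements together imply (H7).

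**Theorem 1.** *Under (H1)–(H7),*
$$|\widetilde R(x)-R(x)|=O\big(h_n^{k_0}\big)+O_{a.co.}\left(\sqrt{\frac{\log n}{n^{1-\xi}\phi_x(h_n)}}\right).$$

**Proof of Theorem 1.** Put $\widetilde R_\gamma=S_\gamma(h_n)/(n\psi(h_n))$. By (H1) and (H6), $h_n\to0$. Apply Lemma 2 below with $h=h_n$, and divide by $n\psi(h_n)\ge cn\phi_x(h_n)$. By (H6) and (H7), with probability $1-O(n^{-3})$,
$$|\widetilde R_\gamma-R_\gamma(x)|\le C(h_n^{k_0}+r_n),\qquad\gamma=1,2.$$
On this event, $\widetilde R_2\ge R_2(x)/2$ for large $n$. The result follows from
$$\widetilde R(x)-R(x)=\frac{\big(\widetilde R_1-R_1(x)\big)-R(x)\big(\widetilde R_2-R_2(x)\big)}{\widetilde R_2}.\qquad\square$$

The first lemma is the only step that uses (1). The second applies it to kernel sums.

**Lemma 1.** *Let $M>0$, and let $g:\mathcal H\times\mathbb R\to[0,M]$ be $L$-Lipschitz. Put $S=\sum_{i=1}^ng(Z_i)$ and $\mu=\mathbb ES$. For an integer $m\ge1$, let $b=2mM$ and $t=b+\sqrt{b\mu}$. Then, for every integer $j\ge0$,*
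$$\mathbb P(|S-\mu|\ge2jt)\le2^{-j}+nL^2\lambda_m/t^2.$$

**Lemma 2.** *Assume (H2), (H3), (H5) and the first sentence of (H4). There are constants $C,h_0,n_0>0$ such that, for each $n\ge n_0$, $h\in[\delta_n,h_0]$ and $\gamma\in\{0,1,2\}$, with probability at least $1-Cn^{-3}$,*
$$|S_\gamma(h)-n\psi(h)R_\gamma(x)|\le C\Big(n\phi_x(h)h^{k_0}+n\kappa\,\omega_n(h)+\sqrt{n^{1+\xi}\phi_x(h)}+n^\xi\Big).$$

As a supplement, Lemma 2 also handles the kNN estimator. Put $s_n=\sqrt{n^\xi\log n/k}$ and assume the following.

- **(N1)** $K$ is Lipschitz and bounded away from zero on $[0,1)$, and zero on $[1,\infty)$.
- **(N2)** $k/n\to0$ and $s_n\to0$.
- **(N3)** For large $n$, there are radii $H_n$ with $2k/n\le\phi_x(H_n)\le Ck/n$ and $\sup_{0\le h\le H_n}\omega_n(h)\le Cs_nk/n$.

**Theorem 2.** *Under (H1)–(H3), (H5) and (N1)–(N3),*
$$|\widehat R(x)-R(x)|=O\big(H_n^{k_0}\big)+O_{a.co.}(s_n).$$

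**Proof of Theorem 2.** Let $F_\gamma(d)=\sum_{i\le n}Y_i^{-\gamma}\mathbf 1_{\{D_i<d\}}$ and $\eta_n=H_n^{k_0}+s_n$, so that $\eta_n\to0$. Since $\phi_x(\delta_n)=\omega_n(0)=O(s_nk/n)$, we have $\delta_n<H_n$ for large $n$.

Cut $[0,H_n]$ at $\delta_n$ and at those quantiles of $D_1$ of orders $1/n,\dots,(n-1)/n$ that lie in $(\delta_n,H_n)$. By (N3), $\phi_x$ increases by $O(s_nk/n)$ on each piece. Apply Lemma 2 with the kernel $\mathbf 1_{[0,1)}$ at the cuts and at $H_n$. Since $F_\gamma$ is monotone, with probability $1-O(n^{-2})$,
$$\sup_{d\le H_n}|F_\gamma(d)-n\phi_x(d)R_\gamma(x)|\le Ck\eta_n,\qquad\gamma=0,1,2.$$

On this event $F_0(H_n)\ge k$, so $A_n<H_n$. Also, $A_n>0$ almost surely by (H1). Letting $d\downarrow A_n$ in $F_0(d)\ge k$ and using (N3) gives $n\phi_x(A_n)\ge k(1-C\eta_n)$. Hence $S_2(A_n)\ge cF_2(A_n)\ge ck$. Finally, the identity $K(v)=\kappa\mathbf 1_{\{v<1\}}-\int_0^1K'(u)\mathbf 1_{\{v<u\}}\,du$ yields
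$$|S_1(A_n)-R(x)S_2(A_n)|\le C\sup_{d\le H_n}|F_1(d)-R(x)F_2(d)|\le Ck\eta_n.$$
Divide by $S_2(A_n)$. $\square$

Suppose that $\phi_x\sim c\,\phi$ at zero, where $\phi$ is continuous, strictly increasing and regularly varying with positive index. Then a large multiple of $\phi^{-1}(k/n)$ satisfies the first part of (N3), and the rate is that of Theorem 2 in [8]. The bound on $\omega_n$ in (N3) is not assumed there, and we do not claim that it is necessary for the kNN estimator.

## 4. The Condition on the Smoothing Parameter

### 4.1. Cases Where It Holds

Assume (H6) and $h_n\ge n^{-C}$. Since $nr_n\phi_x(h_n)\to\infty$, condition (H7) holds whenever $\kappa\,\omega_n(h_n)=O(1/n)$. This is so if $K$ is continuous at $1$. It is also so if $\phi_x$ is Hölder continuous on a neighborhood of zero.

Moreover, the bound holds for almost every scaling of the bandwidth, whatever the law of $X$. Let $h_n=ug_n$ with $g_n\ge n^{-C}$. By Fubini's theorem,
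$$\int_0^\infty\sum_n n\,\omega_n(ug_n)\,du\le\sum_n\frac{2n\delta_n}{g_n}<\infty.$$
Thus $\omega_n(ug_n)=o(1/n)$ for Lebesgue-almost every $u>0$.

### 4.2. Neither Part Can Be Removed

Besides (H1)–(H5) and the kernel condition discussed above, the authors of [8] assume that $\mathbb Ee^{Y^{-2}}<\infty$ and that the conditional cross-moments of $Y_i^{-\gamma}$ and $Y_j^{-\gamma'}$ are bounded. They also assume
$$0<\sup_{i\ne j}\mathbb P(D_i<d,\ D_j<d)\le C\phi_x(d)^{(a+1)/a},\tag{D6}$$
$$\frac{(\log n)^5}{n^{1-\xi-\xi_1}}\le\phi_x(h_n)\le\frac1{(\log n)^{1+\xi_2}}\quad\text{for large }n,\tag{D7}$$
for some $\xi_1\in(0,1-\xi)$ and $\xi_2\in(0,a-1)$.

**Proposition 1.** *In each of the following cases, there are a stationary quasi-associated sequence and bandwidths satisfying all these conditions for which $\widetilde R(x)$ does not converge to $R(x)$ in probability:*

1. *$K=\mathbf 1_{[0,1)}$ and $h_n\ge1/n$, so that the first part of (H7) holds;*
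2. *$K(u)=(1-u)_+$, so that the second part of (H7) holds.*

The two cases correspond to the two readings of (D4).

**Proof of Proposition 1.** Take $\mathcal H=\mathbb R$ and $x=0$. For $l\ge1$, put $n_l=2^{2^l}$ and $\varepsilon_l=e^{-n_l}$. Let $\rho_l=1/n_l$ in case 1 and $\rho_l=2\varepsilon_l$ in case 2. The intervals $[\rho_l-\varepsilon_l,\rho_l+\varepsilon_l]$ lie in $(0,\infty)$, are disjoint, and decrease to zero. Let $h_n=\rho_l$ for $n_l\le n<n_{l+1}$.

Take mutually independent variables $Y_i,T_i,U_{l,i}$, where $Y_i$ is uniform on $\{1,2\}$, $T_i$ is a positive integer with $\mathbb P(T_i>l)=1/n_l$, and $U_{l,i}$ is Bernoulli with parameter $1/n_l$. Define
$$V_{l,i}=\max_{i\le j<i+n_l}U_{l,j},\qquad X_i=\rho_l+\varepsilon_l(1-2V_{l,i})\quad\text{on }\{T_i=l\}.$$
The sequence is stationary, and (H1), (H2) and all the moment conditions are immediate. Also, $R(0)=6/5$. Condition (H4) is clear in case 1. It holds in case 2 because $X_i<h_n$ implies $X_i\le h_n/2$.

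*Dependence.* Nondecreasing functions of independent variables are associated, and association is preserved under limits in distribution [15]. Square-integrable associated variables satisfy (1); see [16], Chapter 1. Our observations are nondecreasing functions of the variables $-T_i$, $-U_{l,j}$ and $Y_i$, and they are limits of such functions of finitely many variables, obtained by truncating $T_i$. They are therefore quasi-associated.

For $i\ne j$, conditioning on all the $U$'s gives
$$0\le\operatorname{Cov}(X_i,X_j)=4\sum_{l:\,n_l>|i-j|}\mathbb P(T_1=l)^2\,\varepsilon_l^2\operatorname{Cov}(V_{l,i},V_{l,j})\le e^{-2|i-j|}.$$
The other covariances between distinct times vanish, so (H3) holds with $a=2$.

*Small balls.* Given $d>0$, let $l$ be the least index with $\rho_l-\varepsilon_l<d$. Then
$$\{T_i>l\}\cup\{T_i=l,\ V_{l,i}=1\}\subset\{X_i<d\}\subset\{T_i\ge l\}.$$
Since $\mathbb P(V_{l,i}=1)\ge1-e^{-1}>1/2$, we get $\frac12\mathbb P(T_1\ge l)\le\phi_0(d)\le\mathbb P(T_1\ge l)$. Independence of the $T_i$ then gives
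$$0<\mathbb P(X_i<d,\ X_j<d)\le4\phi_0(d)^2,$$
which implies (D6). Taking $d=h_n$ gives $\frac12n^{-1/2}\le\phi_0(h_n)\le n^{-1/4}$ for $n\ge n_2$. Thus (D7) holds with $\xi=\xi_1=1/8$ and $\xi_2=1/2$.

*Inconsistency.* Let $n=n_l$. Consider the event that $U_{l,1}=\dots=U_{l,2n-1}=0$ and exactly one $i\le n$ has $T_i>l$. Its probability is $(1-1/n)^{3n-2}$, which tends to $e^{-3}$. On this event, only that observation receives positive weight. Hence $\widetilde R(0)\in\{1,2\}$, and $|\widetilde R(0)-R(0)|\ge1/5$. $\square$

## 5. Conclusions

Under (H1)–(H7), the almost complete rate of the kernel RE-regression follows from one tail recursion and a Lipschitz approximation of the summands. No condition on pairs of observations is needed beyond covariance decay. Condition (H7) is needed because covariances cannot detect dependence at extremely small spatial scales. Two questions remain open here: the weakest form of (H7), and whether the bound on $\omega_n$ in (N3) can be dropped for the kNN estimator.

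## Appendix A

**Proof of Lemma 1.** Put $W_i=g(Z_i)$, $\varepsilon=nL^2\lambda_m$ and
$$S^{(i)}=\sum_{l\le n,\ |l-i|\ge m}W_l,\qquad\text{so that}\qquad S\le S^{(i)}+b\le S+b.$$
Let $f$ be nondecreasing and $1$-Lipschitz. Then $f(S^{(i)}+b)$ is a bounded $L$-Lipschitz function of the $Z_l$ with $|l-i|\ge m$. By (1), its covariance with $W_i$ is at most $L^2\lambda_m$. Since $W_i\ge0$,
$$\begin{aligned}\mathbb E[Sf(S)]&\le\sum_i\mathbb E\big[W_if(S^{(i)}+b)\big]\\&\le\sum_i\mathbb EW_i\;\mathbb Ef(S^{(i)}+b)+\varepsilon\ \le\ \mu\,\mathbb Ef(S+b)+\varepsilon.\end{aligned}\tag{A1}$$
Subtracting $\mu\,\mathbb Ef(S)$ gives
$$\mathbb E[(S-\mu)f(S)]\le\mu\,\mathbb E[f(S+b)-f(S)]+\varepsilon.\tag{A2}$$

Write $p_j=\mathbb P(|S-\mu|\ge2jt)$, and choose
$$f(u)=\operatorname{sgn}(u-\mu)\,\big(|u-\mu|-(2j+1)t\big)_+.$$
The variable $(S-\mu)f(S)$ is nonnegative, and it is at least $2t^2$ when $|S-\mu|\ge2(j+1)t$. The increment $f(S+b)-f(S)$ is at most $b$, and it vanishes when $|S-\mu|<2jt$, because $b\le t$. Thus (A2) gives
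$$2t^2p_{j+1}\le b\mu\,p_j+\varepsilon\le t^2p_j+\varepsilon.$$
Induction from $p_0=1$ yields $p_j\le2^{-j}+\varepsilon/t^2$. $\square$

**Proof of Lemma 2.** Choose $h_0\le1$ so that (H2) holds on the ball of radius $2h_0$ about $x$. We enclose $S_\gamma(h)$ between two sums to which Lemma 1 applies. All constants are uniform in $h\in[\delta_n,h_0]$, and $n$ is large.

*The two sums.* Let $\bar K$ equal $K$ on $[0,1)$ and $\kappa$ on $[1,\infty)$, so that $\bar K$ is Lipschitz. With $h^+=h$ and $h^-=h-\delta_n$, put
$$w^\pm(d)=\Big[\bar K(d/h)-\kappa\,(d-h^\pm)_+/\delta_n\Big]_+ .$$
These functions are bounded by $\sup K$, are $(C/\delta_n)$-Lipschitz, and vanish for $d\ge2h$. They satisfy
$$w^-(d)\le K(d/h)\le w^+(d),\qquad w^+(d)-w^-(d)\le\kappa\mathbf 1_{\{|d-h|<\delta_n\}}.\tag{A3}$$
Let $\tau=(\log n)^{-2}$, and define
$$g^\pm(z,y)=w^\pm(\|z-x\|)\max(y,\tau)^{-\gamma},\qquad S^\pm=\sum_{i=1}^ng^\pm(Z_i),\qquad\mu^\pm=\mathbb ES^\pm.$$
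By (H5) and the inequality $v^2\le8e^{v/2}$ for $v\ge0$,
$$n\,\mathbb P(Y<\tau)\le n\,\mathbb E\big[Y^{-2}\mathbf 1_{\{Y<\tau\}}\big]\le8ne^{-1/(2\tau)}\,\mathbb Ee^{1/Y}=O(n^{-3}).\tag{A4}$$
Hence $S^-\le S_\gamma(h)\le S^+$ with probability $1-O(n^{-3})$.

*Their means.* Using (A4), and then (A3) and (H2), we get
$$\begin{aligned}\mu^\pm&=n\,\mathbb E\big[w^\pm(D_1)R_\gamma(X_1)\big]+O(1)\\&=n\psi(h)R_\gamma(x)+O\big(n\phi_x(h)h^{k_0}+n\kappa\,\omega_n(h)+1\big).\end{aligned}\tag{A5}$$
In particular, $\mu^\pm\le C(n\phi_x(h)+n\kappa\,\omega_n(h)+1)$.

*Their deviations.* Apply Lemma 1 to $g^\pm$ with
$$M=C(\log n)^4,\qquad L=C(\log n)^6/\delta_n,\qquad m=\lceil3n^\theta/a\rceil,\qquad j=\lceil5\log n\rceil.$$
Since $t\ge1$, (H3) bounds the exceptional probability by
$$2^{-j}+Cn(\log n)^{12}e^{-n^\theta}=O(n^{-3}).$$
Since $\theta<\xi$, we have $j^2b\le n^\xi$. Outside the exceptional event, therefore,
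$$|S^\pm-\mu^\pm|\le2jt\le2n^\xi+2\sqrt{n^\xi\mu^\pm}\le C\Big(n^\xi+\sqrt{n^{1+\xi}\phi_x(h)}+n\kappa\,\omega_n(h)\Big).$$
Together with (A5) and $S^-\le S_\gamma(h)\le S^+$, this proves the lemma. $\square$
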